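# The Size of Robust ReLU Classifiers on a Data Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Two classes at distance $2\epsilon$ can always be classified robustly at any radius below $\epsilon$, but a neural network that does so may have to be large. Li, Jin, Zhong, Hopcroft and Wang bounded the necessary size and asked for tight bounds. We answer their question. For data on any fixed smooth manifold of dimension $k\ge2$, the number of ReLU parameters needed in the worst case at radius $(1-\gamma)\epsilon$ is
$$\Theta\big(\epsilon^{-k/2}\gamma^{-(k-1)/4}\big)\ \text{ for }\ell_2\text{ attacks},\qquad \Theta\big(\epsilon^{-k/2}\gamma^{-(k-1)/2}\big)\ \text{ for }\ell_\infty\text{ attacks}.$$
The bounds hold jointly in $\epsilon$ and $\gamma$, with no logarithmic factors. The adversary may use all $D$ ambient dimensions, yet $D$ does not enter the exponents. The previous upper bound had exponent $O(k\log D)$. Taking $k=D$ settles the problem for data without manifold structure as well.

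## 1 Introduction

Neural networks classify natural data accurately, and yet small changes to an input can reverse their predictions [1]. Adversarial training reduces this weakness, and it works much better on large models [2]. This need for capacity is not explained by overlap between the classes. In common image datasets the classes are well separated, so an accurate and robust classifier exists [3].

Li et al. [4] proposed an explanation through expressive power: a robust classifier may be expensive to represent. They considered classes in $[0,1]^D$ at distance $2\epsilon$, attacked in the $\ell_2$ or $\ell_\infty$ norm at radius $(1-\gamma)\epsilon$. Up to logarithms and factors depending on the dimensions, they showed that $(\gamma\epsilon)^{-D}$ parameters suffice and that $\epsilon^{-D/2}$ can be necessary. For data on a $k$-dimensional manifold, their upper bound is $(\gamma\epsilon)^{-O(k\log D)}$ and their lower bound is $\epsilon^{-k/2}$. They left tight bounds as an open problem. In particular, their results do not tell us whether attacks that leave the manifold raise the exponent, or what it costs to approach the full radius $\epsilon$.

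This problem is related to the manifold view of Zhang et al. [5], who split an attack into an *in-manifold* part and a *normal* part. They showed that once normal perturbations are harmless, it is enough to resist in-manifold perturbations of twice the budget. Their subject is risk, but the split suggests a way to save parameters: a network should store information only about locations on the manifold, and should handle the normal directions by computation.

Doubling the budget would restrict us to radius $\epsilon/2$, so we work directly with distances to the two classes. We show that fine information is needed only where the two classes nearly attain their minimum distance, and that this part of the manifold behaves like a set of dimension $k-1$. We then build networks that retrieve this information from any attacked input. A matching lower bound holds on every manifold.

Consequently, attacks that leave the manifold do not change the order of the network size. The norm does change it: the factor paid for approaching the full radius under $\ell_\infty$ is the square of the factor paid under $\ell_2$.

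### 1.1 Related Works

**Size of Robust Networks** The closest work is [4]. Our lower bound follows its use of the VC dimension, with new shattered sets that capture $\gamma$ and exist on every manifold. A separate line of work studies robust memorization of finitely many points [6, 7]. Its size bounds grow with the number of points, whereas our classes are arbitrary subsets of the manifold.

**Approximation and the Manifold Assumption** Yarotsky's theorem for very deep networks [8], applied to a Lipschitz score function, gives size $O((\gamma\epsilon)^{-D/2})$. This is already optimal when $k=D$ and $\gamma$ is fixed. Approximation on a manifold [9] does not control attacked inputs, and neither does approximation of classifiers in $L^2$ [10]. Cloninger and Klock [11] treat a tube around the manifold, for functions that are constant in the normal directions. We do not restrict to such functions, because projection onto the manifold can merge attacked inputs of different classes.

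**Tools** We use bit extraction [12] in the block form of [8, 13], and a vote over shifted grids similar to that of [14]. Our data structures build on retrieval by linear algebra [15], navigating nets [16], and range searching with large fan-out [17]. The exponent $(k-1)/2$ in our $\ell_2$ storage bound is familiar from convex approximation [18, 19]. Parametrizing monotone pairs by their sum is due to Minty [20].

## 2 MANIFOLD BASED SIZE BOUNDS

This section fixes the setting, states the upper and lower bounds, and proves the lower bound. The letter $C$ denotes absolute constants, whose values may change between occurrences.

### 2.1 The Data and Their Manifold

Let $\|\cdot\|$ be the $\ell_2$ or $\ell_\infty$ norm on $\mathbb R^D$. Distances, balls and diameters refer to this norm, and $|\cdot|$ is always Euclidean. Put
$$q=2\ \text{ for }\ell_2,\qquad q=1\ \text{ for }\ell_\infty .$$

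Let $\mathcal M\subset\mathbb R^D$ be a smooth embedded manifold of dimension $k$, where $2\le k\le D$. The data lie in a compact set $S\subset\mathcal M\cap[0,1]^D$ that has nonempty interior in $\mathcal M$. The main examples are a compact manifold $S=\mathcal M$ and the cube $S=[0,1]^D$ in $\mathcal M=\mathbb R^D$.

Write $\Pi_o$ for the orthogonal projection onto the tangent space $T_o\mathcal M$. Fix a scale $\Delta>0$ below which chords have a small normal part:
$$\|(x-y)-\Pi_o(x-y)\|\le\tfrac1{20}\|x-y\|\quad\text{for all }o,x,y\in S\text{ with }\|x-o\|,\|y-o\|\le30\Delta. \tag{1}$$
Such a $\Delta$ exists because $S$ is compact and $\mathcal M$ is locally a $C^1$ graph over its tangent spaces. Let $n_0$ be the number of balls of radius $\Delta$ needed to cover $S$. We regard $\Delta$ and $n_0$ as part of the description of $S$.

### 2.2 Robustness and Size

A ReLU network alternates affine maps with the coordinatewise activation $\sigma(t)=\max(t,0)$. Its *size* is the number of nonzero weights and biases. Our upper bounds use ordinary layered networks. Our lower bounds also allow skip connections.

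**Definition 1 (Adversarial Risk).** For a distribution of labeled points $(x,y)$ with $y\in\{-1,1\}$, let
$$R_{adv}(f,r)=\Pr\big(\exists x':\ \|x'-x\|\le r,\ f(x')y\le0\big).$$

**Definition 2 (Robust Size).** Sets $A,B\subset S$ are *$2\epsilon$-separated* if $\|a-b\|\ge2\epsilon$ for all $a\in A$ and $b\in B$. For $0<\gamma<1$, let $W(\epsilon,\gamma)$ be the least $W$ such that every $2\epsilon$-separated pair has a network $f$ of size at most $W$ with
$$f(x)>0\ \text{ if }\operatorname{dist}(x,A)\le(1-\gamma)\epsilon,\qquad f(x)<0\ \text{ if }\operatorname{dist}(x,B)\le(1-\gamma)\epsilon .$$

Such a network has $R_{adv}(f,(1-\gamma)\epsilon)=0$ for every distribution with positive examples in $A$ and negative examples in $B$.

### 2.3 Main Result: Size of a Robust Network

The bounds are governed by the quantity
$$N=n_0\,(\Delta/\epsilon)^k\,\gamma^{-(k-1)/q}.$$
We also write $\Lambda=\log_2(2/(\gamma\epsilon))$.

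**Theorem 1 (Robust Size).** *Let $0<\epsilon\le\min(1,\Delta)$ and $0<\gamma<1$.*

*(i) For $\ell_2$ attacks,*
$$W(\epsilon,\gamma)\le C^kD^2\sqrt N+(2^kn_0D\Lambda)^C .$$

*(ii) For $\ell_\infty$ attacks, $W(\epsilon,\gamma)\le C_S\sqrt N$, where $C_S$ depends only on $S\subset\mathbb R^D$.*

*(iii) For $\ell_\infty$ attacks we also have*
$$W(\epsilon,\gamma)\le C^kD^2\sqrt{N\log_2(2/\gamma)}+\big((2/\gamma)^kn_0D\Lambda\big)^C .$$

**Remark:**

1. For fixed $S$, the second term in (i) is polylogarithmic in $1/(\gamma\epsilon)$. Since $k\ge2$, it is $O(\sqrt N)$. Thus $W=O(\sqrt N)$ for both norms.
2. Parts (i) and (iii) show that, for given $k$, $n_0$ and $\Delta$, the ambient dimension costs only a fixed polynomial factor.

One might hope that some manifolds allow smaller networks, or that tolerating a small adversarial risk helps. The next result excludes both possibilities.

**Theorem 2 (Tightness on Every Manifold).** *For every $S$ and either norm, there are $c_S,\epsilon_S>0$ with the following property. For all $0<\epsilon\le\epsilon_S$ and $0<\gamma<1$, there is a distribution with $2\epsilon$-separated classes in $S$ on which every network $f$ of size at most $c_S\sqrt N$ has*
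$$R_{adv}(f,(1-\gamma)\epsilon)\ge 1/4 .$$

Together the theorems give
$$W(\epsilon,\gamma)=\Theta\big(\epsilon^{-k/2}\gamma^{-(k-1)/(2q)}\big) \tag{2}$$
for all small $\epsilon$ and all $\gamma\in(0,1)$, with constants that depend only on $S$.

### 2.4 Size when the Data Fill the Cube or the Depth is Limited

Taking $\mathcal M=\mathbb R^D$ in (2) removes the manifold assumption.

**Corollary 1.** *For $S=[0,1]^D$ with $D\ge2$ fixed, the robust size is $\Theta(\epsilon^{-D/2}\gamma^{-(D-1)/4})$ for $\ell_2$ and $\Theta(\epsilon^{-D/2}\gamma^{-(D-1)/2})$ for $\ell_\infty$.*

The networks of Theorem 1 are deep. The same quantity $N$ controls shallower ones, as we show in Appendix B.

**Corollary 2.** *Fix $S$, either norm, and $0<\alpha<1/2$. For small $\epsilon$ and networks of depth $O(N^\alpha)$, the robust size is $O(N^{1-\alpha}\log N)$ and $\Omega(N^{1-\alpha}/\log N)$.*

### 2.5 Proofs of Theorems 1 and 2

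We outline the construction for Theorem 1, which is proved in full in Appendix A. We then prove Theorem 2.

#### 2.5.1 Proof Sketch of Theorem 1

A network of size $O(\sqrt V)$ can read one short entry from a table of $V$ bits. We therefore need to describe the classes by $O(N)$ bits and to answer each query with few look-ups.

The first step bounds the storage. Resolution $h<\epsilon$ is needed only near pairs $a\in A$, $b\in B$ whose distance is at most $2\epsilon+\epsilon(h/\epsilon)^q$. Such a point $a$ has almost no room to move towards $b$. This removes one of the $k$ tangent directions and leaves $O(\epsilon^{-1}h^{-(k-1)})$ locations. The finest resolution is $h=\gamma^{1/q}\epsilon$, where this count is $O(N)$.

The second step finds the relevant entries from an input $x$ that may lie off the manifold.

- For $\ell_2$ we use the identity
$$|x-a|^2+|x-b|^2-2\epsilon^2=\tfrac12\big(|a-b|^2-4\epsilon^2\big)+2\big|x-\tfrac{a+b}2\big|^2. \tag{3}$$
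Both terms on the right are nonnegative. The first concerns only the data. On a flat manifold, the second is at least twice the squared normal displacement of $x$. An input can be close to both classes only if both terms are small. We refine the nearest pair scale by scale, and stop as soon as the left side is large.
- For $\ell_\infty$ we ask whether the attack box around $x$ meets a stored approximation of $A$. A normal displacement changes the query box but requires no new stored locations.

#### 2.5.2 Proof of Theorem 2

In this proof all constants may depend on $S$, and $\epsilon$ is sufficiently small. Put $r=2(1-\gamma)\epsilon$. We construct $K\ge cN$ pairs $(a_i,b_i)$ in $S$ with
$$\|a_i-b_i\|\le r,\qquad \|a_i-b_j\|\ge2\epsilon\quad(i\ne j). \tag{4}$$

**Such Pairs Force a Large Network** For $T\subset\{1,\dots,K\}$, the classes $A=\{a_i:i\in T\}$ and $B=\{b_i:i\notin T\}$ are $2\epsilon$-separated. Give each of these $K$ labeled points mass $1/K$. The adversary can move the $i$th point to $x_i=(a_i+b_i)/2$, which does not depend on $T$. Hence $K\cdot R_{adv}(f,(1-\gamma)\epsilon)$ is at least the Hamming distance between $T$ and $\{i:f(x_i)>0\}$.

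The network of size zero has risk one. A network of size at most $W\ge1$ has at most $W$ hidden units that affect its output, so there are at most $(W+D+1)^{O(W)}$ architectures. A ReLU architecture with $O(W)$ parameters has VC dimension $O(W^2)$ [21, 22]. By the Sauer–Shelah lemma, if $W\le c'\sqrt K$ with $c'$ small, then all these networks together produce at most $2^{K/6}$ sign patterns on the $x_i$.

A Hamming ball of radius $K/4$ has at most $2^{0.82K}$ elements. Since $0.82+1/6<1$, some $T$ is at distance more than $K/4$ from every pattern. It remains to construct (4).

**Pairs for $\ell_2$** Let $\Phi$ be a smooth embedding of $[0,1]^k$ into the interior of $S$, and let $a=\Phi(y)$. In a neighborhood of $a$ of uniform size, $\mathcal M$ is the graph of a normal-valued function $\psi_a$ over $T_a\mathcal M$. Choose a unit vector $e\in T_a\mathcal M$ orthogonal to $\partial_1\Phi(y),\dots,\partial_{k-1}\Phi(y)$. The curve $t\mapsto a+te+\psi_a(te)$ contains a point $b(y)\in S$ at distance $r$ from $a$. The vector $b(y)-a$ is orthogonal to these $k-1$ derivatives.

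If $y'_k=y_k$, Taylor's theorem gives $|\langle\Phi(y')-a,b(y)-a\rangle|=O(r|y'-y|^2)$. Since $\Phi$ is bi-Lipschitz and $r$ is small,
$$|\Phi(y')-b(y)|^2=r^2+|\Phi(y')-a|^2-2\langle\Phi(y')-a,b(y)-a\rangle\ge r^2+c|y'-y|^2 .$$
Let $y$ range over a grid with spacing $L\sqrt\gamma\,\epsilon$ in the first $k-1$ coordinates and $L\epsilon$ in the last, where $L$ is a large constant. For grid points with the same last coordinate, (4) follows from the display and $4\epsilon^2-r^2\le8\gamma\epsilon^2$. For the others it follows from $|\Phi(y')-\Phi(y)|\ge4\epsilon$. The grid has at least $c\,\epsilon^{-k}\gamma^{-(k-1)/2}$ points.

**Vertices of the $\ell_\infty$ Ball on the Manifold** Regard the ambient coordinates as functions on $\mathcal M$. The *rank* of a set of coordinates at a point is the rank of their differentials there. Ranks are lower semicontinuous. Choose a point $o$ in the interior of $S$ that maximizes the sum of the ranks of all sets of coordinates. Then every rank is constant on an open neighborhood $U\subset S$ of $o$.

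Call a set $I$ of $k$ coordinates a *basis* if it has rank $k$. By the inverse function theorem there is $\delta>0$ such that, for each basis $I$, the map $x\mapsto x_I$ is a bi-Lipschitz diffeomorphism from a neighborhood $U_I\subset U$ of $o$ onto $o_I+(-3\delta,3\delta)^k$. Choose $0<\delta'\le\delta$ so that all points of $\mathcal M$ within $2\delta'$ of $o$ lie in every $U_I$. Let $U'=\{a\in\mathcal M:\|a-o\|<\delta'\}$, and assume $r<\delta'$.

We claim that for each $a\in U'$, the set $Q_a=\{b\in\mathcal M:\|b-a\|\le r\}$ contains a point $b$ with $|b_i-a_i|=r$ for all $i$ in some basis. Call coordinate $i$ *active* at $b$ if $|b_i-a_i|=r$. Choose $b\in Q_a$ whose active set has maximal rank, and let $J$ be a maximal independent subset of that set.

Suppose $|J|<k$. Extend $J$ to a basis $I$. Move from $b$ within $U_I$, increasing one coordinate in $I\setminus J$ and fixing the other coordinates in $I$. Because ranks are constant, every coordinate whose differential is spanned by those of $J$ stays constant. The curve eventually leaves $Q_a$. At the end of its initial segment in $Q_a$, some nonconstant coordinate is active, and all of $J$ is still active. This contradicts maximality and proves the claim.

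**Pairs for $\ell_\infty$** There are finitely many bases $I$ and sign vectors $s\in\{-1,1\}^I$. Hence, for one of the charts $z(x)=(s_ix_i)_{i\in I}$, there is a set $Z\subset z(U')$ of Lebesgue measure at least $c$ with the following property. Each $a\in U'$ with $z(a)\in Z$ has a point $b(a)\in Q_a$ satisfying
$$z(b(a))=z(a)+(r,\dots,r).$$
Consider the periodic set
$$\Gamma=8\epsilon\mathbb Z^k+\Big\{y\in2\gamma\epsilon\mathbb Z^k:\ \sum_iy_i=0,\ \|y\|_\infty\le\epsilon\Big\}.$$
It has at least $(2k\gamma)^{-(k-1)}$ points per period. By averaging, some translate of $\Gamma$ has at least $c\,\epsilon^{-k}\gamma^{-(k-1)}$ points in $Z$. Take the corresponding pairs $(a,b(a))$.

Let $a\ne a'$ be two of the chosen points. If they come from different elements of $8\epsilon\mathbb Z^k$, then $\|b(a')-a\|\ge6\epsilon-r\ge2\epsilon$. Otherwise $z(a')-z(a)$ is a nonzero vector of $2\gamma\epsilon\mathbb Z^k$ with sum zero. One of its coordinates is at least $2\gamma\epsilon$, so $\|b(a')-a\|\ge r+2\gamma\epsilon=2\epsilon$. This gives (4). ∎

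## 3 CONCLUSION

We determined, up to constants, how the size of a robust ReLU classifier depends on the class separation and the attack radius. The result holds for $\ell_2$ and $\ell_\infty$ attacks on every manifold of dimension at least two. The exponents come from the in-manifold geometry, and the normal directions affect only the constants.

These are statements about representation. The smallest networks use weights of high precision, and we do not claim that training finds them. The best dependence of the constants on $D$, and the case of curves, are not settled here.

## References

[1] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

[3] Y.-Y. Yang, C. Rashtchian, H. Zhang, R. Salakhutdinov, K. Chaudhuri. A closer look at accuracy vs. robustness. NeurIPS, 2020.

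[4] B. Li, J. Jin, H. Zhong, J. E. Hopcroft, L. Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. NeurIPS, 2022. arXiv:2205.13863.

[5] W. Zhang, Y. Zhang, X. Hu, M. Goswami, C. Chen, D. Metaxas. A manifold view of adversarial risk. arXiv:2203.13277, 2022.

[6] A. Egosi, G. Yehudai, O. Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.

[7] Y. Kim, C. Moon, C. Yun. The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets. arXiv:2510.24643, 2025.

[8] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.

[9] M. Chen, H. Jiang, W. Liao, T. Zhao. Efficient approximation of deep ReLU networks for functions on low dimensional manifolds. NeurIPS, 2019.

[10] P. Petersen, F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. Neural Networks, 2018.

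[11] A. Cloninger, T. Klock. A deep network construction that adapts to intrinsic dimensionality beyond the domain. Neural Networks, 2021.

[12] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.

[13] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.

[14] J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. SIAM J. Math. Anal., 2021.

[15] M. Dietzfelbinger, R. Pagh. Succinct data structures for retrieval and approximate membership. ICALP, 2008.

[16] R. Krauthgamer, J. R. Lee. Navigating nets: simple algorithms for proximity search. SODA, 2004.

[17] J. L. Bentley, H. A. Maurer. Efficient worst-case data structures for range searching. Acta Informatica, 1980.

[18] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.

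[19] S. Arya, G. D. da Fonseca, D. M. Mount. Optimal approximate polytope membership. SODA, 2017.

[20] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.

[21] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

[22] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

## Appendix A: PROOF OF THEOREM 1

Fix $2\epsilon$-separated sets $A,B\subset S$. We may assume that both are closed and nonempty. Put $\rho=(1-\gamma/2)\epsilon$, and let $\eta$ be the largest power of two not exceeding $\gamma\epsilon/(2D)$. Powers of two may have negative exponents.

A point $x\in\eta\mathbb Z^D$ is *admissible* if it is within $\rho$ of $A$ or of $B$. Its *label* is $1$ in the first case and $-1$ in the second.

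### A.1 From Tables to Networks

**Definition 3 (Program).** A *look-up gate* with $P$ pages of $m$ bits is given by integer thresholds $0=\tau_1<\dots<\tau_P<2^m$ and integer pages $p_1,\dots,p_P\in[0,2^m)$. On an $m$-bit input $z$ it returns $p_i$, where $i$ is the largest index with $\tau_i\le z$. Its *volume* is $Pm$.

A *program* is a Boolean circuit that may also contain look-up gates. Its *length* is its number of wires, including the inputs and the wires entering and leaving look-up gates.

**Lemma 1.** *Suppose a program of length $G$, with look-up gates of volumes $V_1,\dots,V_J$, computes the label of every admissible point from its binary representation. Then a network of size $O\big(D(G^3+\sum_j\sqrt{V_j})\big)$ meets the requirement of Definition 2 for $A,B$.*

*Proof.* **One look-up.** For integers $z$ and $\tau$,
$$\mathbf 1(z\ge\tau)=\sigma(z-\tau+1)-\sigma(z-\tau).$$
Divide the pairs $(\tau_i,p_i)$ into blocks of $s$ consecutive pairs, padding the last block by repetition. Encode each block as an integer with $2sm$ bits. The code of the block relevant to $z$ is a step function of $z$, so one hidden layer of size $O(P/s+1)$ computes it.

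Read the code from its leading bit, by repeatedly comparing with a power of two and subtracting. Accumulate the bits in two registers $\tau$ and $p$. After each complete pair, compute $e=\mathbf 1(z\ge\tau)$ and replace an output register $y$, initially zero, by
$$\sigma\big(p-2^m(1-e)\big)+\sigma(y-2^me).$$
This overwrites $y$ by $p$ exactly when $z\ge\tau$, so the final value is the required page. The scan has constant width. The look-up therefore has
$$\text{size }O(P/s+sm)\quad\text{and depth }O(sm). \tag{5}$$
With $s=\lceil\sqrt{P/m}\rceil$ the size is $O(\sqrt{Pm}+m)$.

**The program.** On bits, AND is $\sigma(y+y'-1)$ and NOT is $1-y$. Evaluate the gates in order, carrying the at most $G$ current bits through the layers. Before a look-up, pack these bits into one integer. Carry it in one neuron and unpack it afterwards. The total size is $O(G^3+\sum_j\sqrt{V_j})$.

**Real inputs.** Let $x$ be within $(1-\gamma)\epsilon$ of a class, and put $K=2D+1$. We run $K$ copies of the program. Copy $j\in\{0,\dots,K-1\}$ forms
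$$y_i=(x_i+1)/\eta+j/K\in[0,4/\eta)$$
and extracts the bits of $\lfloor y_i\rfloor$. It uses $K[\sigma(y-\tau+1/K)-\sigma(y-\tau)]$ for each comparison with an integer $\tau$. This is exact unless the fractional part of $y_i$ lies in $(1-1/K,1)$.

Each coordinate spoils at most one copy, so at least $D+1$ copies are exact. An exact copy receives the grid point with coordinates $\eta\lfloor y_i\rfloor-1$. This point is within $\gamma\epsilon/2$ of $x$, so it is admissible and has the correct label. Clip every output to $[-1,1]$ and add. The sum has the correct sign. ∎

The next lemma avoids storing most keys of a table. The method follows [15].

**Lemma 2.** *Any map from a set of $K$ keys in $\{0,1\}^\lambda$ to $\{0,1\}^\mu$ can be evaluated on its keys by a program of length $(2\lambda\mu)^C$ with one look-up gate, of volume $O((K+\lambda)\mu)$.*

*Proof.* Sort the keys and divide them into consecutive groups of $\lambda$, the last possibly smaller. Identify the keys with distinct elements of $\mathbb F_{2^{2\lambda}}$, and choose a uniformly random polynomial $g$ of degree less than $\lambda$ over this field.

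The values of $g$ on one group are independent uniform vectors in $\mathbb F_2^{2\lambda}$. They are linearly dependent with probability less than $2^{-\lambda}$. There are at most $2^\lambda$ groups, so we can fix a $g$ whose values are linearly independent on every group.

On each group, each output bit is now a linear functional of $g(\text{key})$. Store the $\mu$ functionals as a page of $2\lambda\mu$ bits. The threshold of a page is the first key of its group, or zero for the first page. The program fetches the page, evaluates $g$, and applies the functionals. ∎

### A.2 The In-manifold Count

Let $0<h\le R\le30\Delta$. On a subset of $S$ of diameter at most $R$, the map $\Pi_o$ at any of its points multiplies distances by factors in $[19/20,21/20]$. A volume comparison in $T_o\mathcal M$ gives:
$$\text{an }h\text{-separated subset of }S\text{ of diameter at most }R\text{ has at most }(4R/h)^k\text{ points.} \tag{6}$$

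Let $D'$ be the power of two in $[2D,4D)$. For each power of two $h$, take a maximal $h/2$-separated subset of $S$ and round it to the grid $(h/D')\mathbb Z^D$. Call the result $Y_h$. Rounding moves points by at most $h/2$, so every point of $S$ is within $h$ of $Y_h$. We count points of $Y_h$ by applying (6) before rounding. In particular,
$$|Y_h|\le C^kn_0\max(1,\Delta/h)^k .$$

Define
$$n(h)=n_0(\Delta/h)^k\min(1,h/\epsilon).$$
Then $N=n(\gamma^{1/q}\epsilon)$. Since $k\ge2$, we have $n(2h)\le n(h)/2$. Sums of $n(h)$ or $\sqrt{n(h)}$ over dyadic scales are therefore bounded by a constant times their finest term.

For $0<h\le\epsilon$, call $(a,b)\in A\times B$ *$h$-tight* if $\|a-b\|\le2\epsilon+\epsilon(h/\epsilon)^q$.

**Lemma 3.** *The $h$-tight pairs whose first point lies in a given ball of radius $5\epsilon$ can be divided into $C^k(\epsilon/h)^{k-1}$ groups, in each of which the first points have diameter at most $20h$. For $\ell_2$, the second points in each group also have diameter at most $20h$. Consequently, $C^kn(h)$ such groups suffice for all $h$-tight pairs.*

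*Proof.* Rescale so that $\epsilon=1$. Partition $S$ into pieces of diameter at most $1/10$, using a maximal $1/20$-separated set. By (6), the pairs under consideration use at most $C^k$ ordered pairs of pieces.

Fix one pair of pieces and a tight pair $(a_0,b_0)$ in it. Put $g_0=b_0-a_0$, $\Pi=\Pi_{a_0}$ and $T=T_{a_0}\mathcal M$. For two tight pairs $(a,b)$ and $(a',b')$ in these pieces, write
$$g=b-a,\qquad g'=b'-a',\qquad \alpha=a'-a,\qquad \beta=b'-b .$$
We have $2\le\|g_0\|\le3$. Both $g$ and $g'$ are within $1/5$ of $g_0$, and $\|\alpha\|,\|\beta\|\le1/10$. Inequality (1) applies to $g_0$, $\alpha$ and $\beta$.

**The $\ell_\infty$ case.** We first show that
$$\|\alpha\|\le2h+3\|\alpha-sg_0\|\quad\text{for every }s\in\mathbb R. \tag{7}$$
By exchanging the two pairs we may assume $s\ge0$. Put $e=\alpha-sg_0$. If $s>1$, then $\|e\|\ge\|\alpha\|$. If $s\le1$, separation gives
$$2\le\|b-a'\|=\|(1-s)g+s(g-g_0)-e\|\le2+h-\tfrac95s+\|e\|.$$
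Thus $s\le\frac59(h+\|e\|)$, and (7) follows from $\|\alpha\|\le3s+\|e\|$.

Let $L$ be $\Pi$ followed by the quotient map onto the $(k-1)$-dimensional normed space $T/\mathbb R\Pi g_0$. Choose $s$ with $\|L\alpha\|=\|\Pi\alpha-s\Pi g_0\|$. Then $|s|\,\|\Pi g_0\|\le2\|\Pi\alpha\|$, so $|s|\,\|g_0\|\le\frac{42}{19}\|\alpha\|$. By (1),
$$\|\alpha-sg_0\|\le\|L\alpha\|+\tfrac16\|\alpha\|.$$
With (7), this gives $\|\alpha\|\le4h+6\|L\alpha\|$. The values $La$ form a set of diameter at most one in dimension $k-1$. Dividing it into $(C/h)^{k-1}$ sets of diameter at most $h$ gives the groups.

**The $\ell_2$ case.** Here $|g|^2,|g'|^2\le4+5h^2$. Separation gives $|g+\beta|\ge2$ and $|g'-\beta|\ge2$. Hence
$$\langle g,\beta\rangle\ge-\tfrac12(5h^2+|\beta|^2),\qquad \langle g',\beta\rangle\le\tfrac12(5h^2+|\beta|^2),$$
and so $|\langle g_0,\beta\rangle|\le|\beta|/4+3h$.

Let $L$ now be the orthogonal projection onto the $(k-1)$-dimensional space $T\cap(\Pi g_0)^\perp$. By (1), the normal part of $\beta$ has length at most $|\beta|/20$. Also $|\Pi g_0|\ge1.9$ and $|\langle g_0-\Pi g_0,\beta\rangle|\le3|\beta|/400$. Adding the normal part of $\beta$ and its component along $\Pi g_0$ gives
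$$|\beta-L\beta|\le\tfrac15|\beta|+2h .$$
The same bound holds for $\alpha$, using $|g-\alpha|\ge2$ and $|g'+\alpha|\ge2$.

Next,
$$2\langle\alpha,\beta\rangle=|b'-a|^2+|b-a'|^2-|g|^2-|g'|^2\ge-10h^2 .$$
It follows that $0.7(|\alpha|+|\beta|)\le|\alpha+\beta|+4h$. Combining these estimates,
$$|\alpha|+|\beta|\le2|L(\alpha+\beta)|+16h .$$
Dividing the values $L(a+b)$ into $(C/h)^{k-1}$ sets of diameter at most $h$ gives the groups.

For the last assertion, cover $S$ by $C^kn_0(\Delta/\epsilon)^k$ balls of radius $\epsilon$. ∎

### A.3 Proof of (i)

For each admissible $x$, fix nearest points $a_x\in A$ and $b_x\in B$. Put
$$u(x)=|x-a_x|^2,\qquad v(x)=|x-b_x|^2,\qquad E(x)=u(x)+v(x)-2\epsilon^2 .$$
The label of $x$ is the sign of $v(x)-u(x)$. One of $u,v$ is at most $\rho^2\le\epsilon^2$, and the other is at least $(2\epsilon-\rho)^2$. Therefore
$$|u(x)-v(x)|\ge\max\big(E(x),\,2\gamma\epsilon^2\big). \tag{8}$$

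**The invariant.** For a power of two $h$ and $c,c'\in Y_{h/2}$, define the cell
$$X_h(c,c')=\{x\text{ admissible}:\ E(x)\le h^2,\ |a_x-c|\le h,\ |b_x-c'|\le h\}.$$
By (3), its points are within $2h$ of $(c+c')/2$. Its diameter is thus at most $4h$.

At scale $h$, unless it has already found the label, the program holds $c,c'$ and numbers $U,V$ with
$$x\in X_h(c,c'),\qquad |U-u(x)|\le h^2,\qquad |V-v(x)|\le h^2. \tag{9}$$
It starts at the least power of two $h\ge4\sqrt D$. At that scale, (9) holds with $U=V=0$ and any $c,c'\in Y_{h/2}$.

**The table at scale $h$.** Put $\theta=2^{-14}$. The keys are the pairs $(c,c')$ whose cell is nonempty. The entry of a key lists every $e\in Y_{\theta h}$ for which some point $x_e$ of the cell has $|a_{x_e}-e|\le\theta h$. Fix such an $x_e$ and write $a_e=a_{x_e}$. Define:

- a point $\hat e\in Y_{h/4}$ within $h/4$ of $a_e$;
- the number $\omega_e$ obtained by rounding $|x_e-a_e|^2-|x_e-e|^2$ down to a multiple of $\theta h^2$.

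The entry stores $e-c$, $\hat e-c$, and the residue of the integer $\omega_e/(\theta h^2)$ modulo $64/\theta$. It also contains the corresponding list for $B$, relative to $c'$.

**Improving the estimates.** Let $x$ lie in the cell and put $f_e(x)=|x-e|^2+\omega_e$. We use the identity
$$\big(|x-a|^2-|x-a'|^2\big)-\big(|x'-a|^2-|x'-a'|^2\big)=-2\langle x-x',a-a'\rangle$$
with $x'=x_e$ and $a=a_e$. Recall that $|x-x_e|\le4h$. Taking $a'=e$ gives
$$\big|f_e(x)-|x-a_e|^2\big|\le9\theta h^2. \tag{10}$$
Taking $a'=a_x$, and using that $a_e$ is a nearest point to $x_e$, gives
$$0\le|x-a_e|^2-u(x)\le8h\,|a_e-a_x|. \tag{11}$$

Every listed $e$ has $|a_e-a_x|\le2h$. By (9)–(11), $\omega_e$ is within $18h^2$ of the known number $U-|x-e|^2$. The stored residue therefore determines $\omega_e$ exactly.

The program computes $U'=\min_ef_e(x)$. Some $e\in Y_{\theta h}$ is within $\theta h$ of $a_x$. This $e$ is listed, and it has $|a_e-a_x|\le2\theta h$. Hence (10) and (11) yield
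$$|U'-u(x)|\le25\theta h^2 .$$
In the same way the program computes $V'$ with $|V'-v(x)|\le25\theta h^2$.

**Stopping.** The program outputs the sign of $V'-U'$ if
$$U'+V'-2\epsilon^2>100\theta h^2\qquad\text{or}\qquad h^2\le\gamma\epsilon^2 .$$
In either case (8) gives $|u(x)-v(x)|>50\theta h^2$, so the sign is correct. In the circuit, stopping means ignoring all later stages.

**Descending.** Otherwise let $e$ and $e'$ attain the minima for $A$ and $B$, with associated points $a_e\in A$ and $b_{e'}\in B$. By (10),
$$|x-a_e|^2+|x-b_{e'}|^2-2\epsilon^2\le118\theta h^2\le2(h/16)^2 .$$
Replacing $a_e$ by $a_x$, or $b_{e'}$ by $b_x$, can only decrease the left side. In particular $E(x)\le(h/2)^2$.

By (3), the midpoints of $(a_e,b_x)$ and of $(a_x,b_x)$ are both within $h/16$ of $x$. Thus $|a_e-a_x|\le h/4$, and so $|\hat e-a_x|\le h/2$. The same argument applies to $B$. The data $(\hat e,\hat e',U',V')$ therefore satisfy (9) at scale $h/2$.

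**Size.** We first count keys. For $h\le\epsilon$, identity (3) shows that $(a_x,b_x)$ is $h$-tight whenever $E(x)\le h^2$. Each group in Lemma 3 accounts for at most $C^k$ keys, by (6). So there are at most $C^kn(h)$ keys. For $\epsilon<h\le\Delta$, identity (3) gives $|c-c'|\le5h$, and the same bound follows directly from (6).

For $h\le\Delta$, each list has at most $C^k$ items by (6). The stored vectors have length at most $2h$ and lie on the grid $(\theta h/D')\mathbb Z^D$. An item thus takes $O(D\log D)$ bits. For $h>\Delta$, both the number of keys and the list lengths are at most $(2^kn_0)^C$.

There are $O(\Lambda+\log D)$ scales, and every computed number is a dyadic rational with $O(\Lambda+\log D)$ bits. Comparing such a number with a fixed real threshold is an integer comparison. By Lemma 2, the program has length $(2^kn_0D\Lambda)^C$. The finest scale exceeds $\sqrt\gamma\,\epsilon/2$, so the look-up volumes satisfy
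$$\sum_j\sqrt{V_j}\le C^k\sqrt{ND\log D}+(2^kn_0D\Lambda)^C .$$
Lemma 1 now gives (i). ∎

### A.4 Proof of (ii)

In this subsection, constants hidden in $O(\cdot)$ may depend on $S$, and hence on $D$.

**Reduction to box queries.** For $a\in A$, let $t(a)$ be the largest power of two not exceeding $\min(\epsilon,\operatorname{dist}(a,B)-2\rho)$. Then $\gamma\epsilon/2<t(a)\le\epsilon$. Put $A_t=\{a\in A:t(a)=t\}$. By definition,
$$\operatorname{dist}(a,B)\ge2\rho+t\qquad(a\in A_t). \tag{12}$$
If $2t\le\epsilon$, then also $\operatorname{dist}(a,B)<2\rho+2t$, so each $a\in A_t$ belongs to a $2t$-tight pair.

Let $\tilde A_t$ be the union of the half-open dyadic cubes of side $t$ that meet $A_t$. An admissible $x$ has label $1$ exactly when the box $x+[-\rho,\rho]^D$ meets some $\tilde A_t$. Indeed, if the label is $1$, the box contains a point of $A$. If the label is $-1$, it contains a point $b\in B$. Meeting $\tilde A_t$ would then give an $a\in A_t$ with $\|a-b\|<2\rho+t$, contrary to (12).

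Fix $t$. By Lemma 3 for $h\le\epsilon$, and by the bound on $|Y_h|$ for $h>\epsilon$,
$$A_t\text{ meets }O(n(h))\text{ dyadic cubes of side }h,\qquad 2t\le h\le4. \tag{13}$$

Let $\kappa\in(0,1)$ be a constant to be chosen, and put
$$\varphi=\lceil\kappa\log_2(2/t)\rceil,\qquad F=2^\varphi,\qquad H=\lceil1/\kappa\rceil .$$
Note that $Ft\le4$ and $F^H\ge2/t$. The cubes of $\tilde A_t$ are indexed by a set $Z\subset\{0,\dots,F^H-1\}^D$. Our task is to decide whether a given integer box in this range meets $Z$.

**A bounded number of look-ups.** For $j\in\{0,\dots,H-1\}^D$, a *$j$-cell* is a product of aligned integer intervals of lengths $F^{j_1},\dots,F^{j_D}$. Its *parent* is the product of the aligned intervals, $F$ times longer, that contain them. A box is *occupied* if it meets $Z$.

Decompose each side of the query box into maximal aligned intervals with lengths in $\{1,F,\dots,F^{H-1}\}$. The parent of such an interval is either the whole range or is not contained in that side. In both cases it contains an endpoint of the side. Taking products, the query box is a union of cells, each of whose parents contains a corner of the query box.

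It therefore suffices to do the following for each $j$ and each corner. Find all occupied $j$-cells in the parent containing that corner, and test whether one of them lies inside the query box. This makes $(2H)^D=O(1)$ requests.

**Storage.** Fix $j$. For each occupied parent, form a record that begins with a marker bit and the address of the parent. Halve all sides of the parent $\varphi$ times in succession, which ends at its $j$-cells. In breadth-first order, write $2^D$ bits for each occupied nonterminal box, indicating which of its children are occupied. This record is self-delimiting and determines the occupied $j$-cells.

A box $s$ levels above the $j$-cells, where $1\le s\le\varphi$, corresponds to a union of dyadic cubes of side $2^st$. By (13), only $O(2^{-s}n(t))$ such boxes are occupied, over all parents together. The tree codes therefore take $O(n(t))$ bits. The markers and addresses take $O(2^{-\varphi}n(t)\cdot DH\varphi)=O(n(t))$ bits as well.

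Each record has length at most some $m=O(F^D)$. Sort the records by address and pack them greedily into pages of $2m$ bits. Every page but the last is at least half full, so the volume is $O(n(t)+m)$. Use the first address on each page as its threshold, and zero for the first page.

One look-up returns the only page that can contain a requested address. A circuit of size $m^C$ scans this page, decodes the record and performs the test. If the address is absent, the parent is unoccupied.

**Size.** There are $O(\Lambda)$ values of $t$. For each of them we use $O(1)$ look-ups, and $F^D=O((\gamma\epsilon)^{-\kappa D})$. The program thus has length
$$G=O\big(\Lambda^C(\gamma\epsilon)^{-C\kappa D}\big) \tag{14}$$
with an absolute exponent $C$. Choose $\kappa$, depending only on $D$, so small that $G^3=O((\gamma\epsilon)^{-1/2})$. Since $k\ge2$, this is $O(\sqrt N)$. Finally, $\sum_t\sqrt{n(t)}=O(\sqrt N)$ because $t>\gamma\epsilon/2$. Lemma 1 gives (ii). ∎

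### A.5 Proof of (iii)

We first locate $x$ to within $4\epsilon$. At scale $h$ the program holds $c\in Y_{h/2}$ with $\|x-c\|\le h$. At $h=4$ any $c\in Y_2$ works.

While $h\ge4\epsilon$, a table with key $c$ lists the points of $Y_{h/4}$ within $2h$ of $c$, stored relative to $c$. One of them is within $h/4+\epsilon\le h/2$ of $x$. The program takes the nearest one and halves $h$. For $h\le\Delta$, this table has at most $C^kn(h)$ keys, with entries of $C^kD\log D$ bits. For $h>\Delta$, the number of keys and the list lengths are at most $C^kn_0$.

We end at a scale $h\in[2\epsilon,4\epsilon)$, with one of at most $C^kn(\epsilon)$ possible points $c$. Let $A_t$ be as in Section A.4, and let $A_t(c)$ be its part within $5\epsilon$ of $c$. A final table with key $c$ lists, for every $t$, the points $z\in Y_{t/4}$ within $t/4$ of a point of $A_t(c)$. The program outputs $1$ exactly when some listed $z$ has $\|x-z\|\le\rho+t/4$.

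If $x$ is within $\rho$ of some $a\in A_t$, then $a\in A_t(c)$ and the test succeeds. If $x$ is within $\rho$ of $B$, success would give an $a\in A_t$ with $\operatorname{dist}(a,B)\le2\rho+t/2$, contrary to (12).

By Lemma 3 and (6), the list for $t$ has at most $C^k(\epsilon/t)^{k-1}$ points. Each takes $O(D\log(2D/\gamma))$ bits relative to $c$. Summing over $t$ and over the keys, the entries of the final table take at most $C^kND\log(2D/\gamma)$ bits. By Lemma 2 the program has length $((2/\gamma)^kn_0D\Lambda)^C$, and Lemma 1 gives (iii). ∎

## Appendix B: PROOF OF COROLLARY 2

Constants may depend on $S$ and $\alpha$. The programs of Sections A.3 and A.4 use $J=O(\log N)$ look-ups, of total volume $O(N)$. Their length satisfies $G^3=O(N^\alpha)$, after decreasing $\kappa$ in (14) if necessary.

For a look-up with $P$ pages of $m$ bits, take $s=\lceil N^\alpha/(Jm)\rceil$ in (5). Its depth is then $O(N^\alpha/J+m)$, and its size is $O(JPm/N^\alpha+N^\alpha/J+m)$. The construction of Lemma 1 therefore has depth $O(N^\alpha)$ and size $O(N^{1-\alpha}\log N)$.

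For the lower bound, a ReLU architecture with $W$ parameters and depth $L$ has VC dimension $O(WL\log W)$ [22]. Using this in place of $O(W^2)$ in Section 2.5.2 gives $WL\log W=\Omega(N)$. For $L=O(N^\alpha)$, this implies $W=\Omega(N^{1-\alpha}/\log N)$. ∎
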